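# On the limits of the skewed norm model for travel in a steady wind

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let travel time in still air be given by a norm $N$ on $\mathbb R^n$. Call a steady wind $v$, of speed $N(v)<1$, *skewing* if travel time in this wind is a skewed norm, that is, a norm minus a linear function. For an ellipsoidal norm every wind is skewing. We determine in each dimension $n\ge2$ the exact speed $c_n$ below which $n$ linearly independent skewing winds force $N$ to be ellipsoidal:

$$c_2=\frac1{\sqrt2},\qquad c_3=\sqrt{\frac{\cos(2\pi/7)}{1+\cos(2\pi/7)}},\qquad c_4=\frac1{\sqrt3},\qquad c_n=\sqrt{\sqrt5-2}\quad(n\ge5).$$

In the plane, a non-ellipsoidal norm with two non-parallel skewing winds of speeds $a,b\in(0,1)$ exists if and only if $a^2+b^2>1$. The examples showing sharpness are smooth and strictly convex.

**Keywords:** Skewed norms, asymmetric distance, Zermelo navigation, characterization of ellipsoids, projective centres.

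## 1. Introduction

Skewed norms were introduced in location theory by Plastria [11]. With these distances an asymmetric Fermat–Weber problem is a symmetric one plus a linear term, from which he obtained explicit conditions for destination optimality and a dominance theorem. The dominance theorem has since been carried over to general gauges (see Plastria [12], and Comăneci and Plastria [4] for the exact breakdown point). Here we ask how far the skewed norm model itself reaches.

One of its main applications is flight in a steady wind. If the velocities available in still air form the unit ball $B$ of a norm $N$, then those available in the wind $v$ form $B+v$, and travel time is the gauge $\gamma_v$ of this set. When $B$ is an ellipsoid, $\gamma_v$ is always a skewed norm [11, corollary 4 and example 2]. The same fact underlies the description of Randers metrics by Bao, Robles and Shen [1]. Since the theory in [11] allows an arbitrary underlying norm, one would like to use it for other shapes of $B$, at least in a few light winds. By [11, theorem 3], $\gamma_v$ is a skewed norm exactly when its odd part is linear. Equivalently, every closed tour must take the same time in both senses.

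We will see that this happens exactly when $v$ is a projective centre of $B$. Such points were studied by Kelly and Straus [7]. Montejano and Morales [10] proved that a convex body is an ellipsoid if its projective centres fill a hyperplane section of its interior. The closest result we know is that of Kurusa [9], who needs only $2n-1$ centres. These must form $n-1$ collinear triples, in independent directions through a common point, each with an irrational ratio of Hilbert distances. We use only $n+1$ affinely independent centres, namely the origin and $n$ winds, and replace the collinearity and irrationality conditions by a best possible bound on the speeds.

Bounds of this kind are related to the projective Margulis lemma of Cooper, Long and Tillmann [5], whose constant is not explicit and depends on the dimension. Our thresholds are approximately $0.7071$, $0.6197$ and $0.5774$ for $n=2,3,4$, and $0.4859$ for all larger $n$.

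Section 2 translates the question into one about cones. The lower bounds are proved in section 3 for the plane and in section 4 for $n\ge3$, where we rely on Rosenberger's classification [13] of the generating pairs of Fuchsian groups. Section 5 constructs the matching examples.

## 2. Projective and hyperbolic preliminaries

Throughout, $N$ is a norm on $\mathbb R^n$, $n\ge2$, with unit ball $B$. It is *ellipsoidal* if $B$ is an ellipsoid, and *smooth* if it is differentiable off the origin. Let $W$ be the set of skewing winds, i.e. of all $v$ with $N(v)<1$ for which $\gamma_v(-y)-\gamma_v(y)$ is linear in $y$. This set contains $0$ and is relatively closed in the interior of $B$. A skewing wind remains skewing when $N$ is restricted to a subspace containing it.

Consider the cone
$$K=\{(t,y)\in\mathbb R\times\mathbb R^n\mid N(y)\le t\}.$$
The ray through an interior point $z$ of $K$ is a *centre* if there is a linear form $\alpha$ with $\alpha(z)=1$ such that the involution
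$$s(q)=2\alpha(q)z-q$$
preserves $K$. Since $q+s(q)=2\alpha(q)z$, the form $\alpha$ is positive on $K\setminus\{0\}$. It is also determined by $z$. Indeed, for a second form $\alpha'$ we have $(ss')^jq=q+2j(\alpha'-\alpha)(q)z\in K$ for all $q\in K$ and $j\in\mathbb Z$, which forces $\alpha'=\alpha$.

The map $s$ preserves every subspace containing $z$, and linear automorphisms of $K$ permute the centres. We may also *recentre* at any centre: in the coordinates $\mathbb Rz\oplus\ker\alpha$, the cone $K$ is the cone of another norm, which is ellipsoidal iff $N$ is.

**LEMMA 1**

A wind $v$ is skewing iff the ray through $(1,v)$ is a centre. In particular $W=-W$.

*Proof*

The map $(t,y)\mapsto(t,y+tv)$ sends $K$ to the epigraph of $\gamma_v$, and $(1,-v)$ to $(1,0)$. The involutions of the above form with $z=(1,0)$ are the maps $(t,y)\mapsto(t+2\langle p,y\rangle,-y)$. Such a map preserves the epigraph iff $\gamma_v(-y)=\gamma_v(y)+2\langle p,y\rangle$ for all $y$. Thus $v\in W$ iff $(1,-v)$ spans a centre. Finally, $(t,y)\mapsto(t,-y)$ preserves $K$. □

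For $v\in W$ put
$$\sigma_v=\frac{N(v)^2}{1-N(v)^2},\qquad z_v=\sqrt{1+\sigma_v}\;(1,v),$$
and let $\alpha_v$ and $s_v$ be the corresponding form and involution. Then $\alpha_0(t,y)=t$ and $s_{-v}=s_0s_vs_0$. The section of $K$ by $\mathbb R\times\mathbb Rv$ is a Lorentz cone, so uniqueness of the form in that section gives
$$\alpha_v(t,rv)=\sqrt{1+\sigma_v}\,\bigl(t-rN(v)^2\bigr).\tag{1}$$
In particular $\alpha_v(z_0)=\alpha_0(z_v)=\sqrt{1+\sigma_v}$. By recentring, any two centres therefore satisfy
$$\alpha(z')\,\alpha'(z)\ge1.\tag{2}$$

**EXAMPLE 1**

Let $N(y)^2=y_1^2+M(y_2,\dots,y_n)^2$ with $M$ any norm. The cone $K$ is preserved by each Lorentz reflection of the $(t,y_1)$-plane that fixes a timelike vector, extended by $-I$ on the other coordinates. So every wind along the first axis is skewing. Slow winds in a single direction therefore do not force an ellipsoid when $n\ge3$.

With a quadratic form $Q$ on $\mathbb R^n$ we associate the bilinear form
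$$[(t,y),(t',y')]=tt'-Q(y,y').$$
We call $Q$ *adapted* to $v\in W$ if $\alpha_v=[z_v,\cdot\,]$. Then $Q(v)=N(v)^2$, and $s_v$ preserves $[\cdot,\cdot]$.

If $Q$ is positive definite, the ball $\{Q<1\}$ is the Klein model of hyperbolic space. For $Q$ adapted to $u$ and $v$, the map $s_v$ is the hyperbolic point reflection at $v$, and $[z_u,z_v]=\cosh\operatorname{dist}(u,v)$. We call a group of hyperbolic isometries *full* if the orbit of $0$ accumulates at every point of the sphere $\{Q=1\}$. Cocompact groups are full, and so are subgroups of finite index in full groups. See Beardon [2] and Vinberg [14] for the standard facts used below.

**LEMMA 2**

Let $S=-S$ be a finite subset of $W\setminus\{0\}$ spanning $\mathbb R^n$. Let $Q$ be positive definite and adapted to all of $S$, and let $\Gamma$ be generated by $s_0$ and the $s_v$, $v\in S$.

(a) If $\Gamma$ is full, then $N^2=Q$.

(b) If $W$ is discrete, then the group of linear maps preserving both $K$ and $[\cdot,\cdot]$ is discrete.

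(c) If $W$ is discrete and the polytope
$$D=\{y\mid Q(y,v)\le Q(v)\text{ for all }v\in S\}$$
lies in $\{Q\le1\}$, then $N^2=Q$.

*Proof*

(a) The closed convex cone $K$ contains $\Gamma z_0$, hence the whole cone $t\ge\sqrt{Q(y)}$. Conversely, each form $[gz_0,\cdot\,]=\alpha_0\circ g^{-1}$, $g\in\Gamma$, is nonnegative on $K$. Passing to limits gives $t\ge Q(\xi,y)$ on $K$ whenever $Q(\xi)=1$, which is the opposite inclusion.

(b) Let $g_j\to I$ in this group, and let $v\in S\cup\{0\}$. The centre through $g_jz_v$ eventually equals that through $z_v$. Then $g_jz_v=z_v$, because the bilinear form is preserved. These vectors span $\mathbb R^{n+1}$, so eventually $g_j=I$.

(c) Let $\xi$ be a point of the sphere at which the orbit of $0$ does not accumulate. Write $gz_0=t_g(1,y_g)$. Then
$$[(1,\xi),gz_0]=t_g\bigl(1-Q(\xi,y_g)\bigr)$$
is at least a fixed positive multiple of $t_g$. By (b) it attains its minimum at some $g\in\Gamma$. The point $\eta=g^{-1}\xi$ of the sphere then satisfies $[(1,\eta),s_vz_0]\ge[(1,\eta),z_0]$ for all $v\in S$. This reads
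$$\frac{2(1-Q(\eta,v))}{1-Q(v)}-1\ge1,$$
so $\eta\in D$. But $D$ meets the sphere only in vertices. The open set of all such $\xi$ is thus countable, hence empty, and (a) applies. □

## 3. Two skewing winds

There is no a priori reason for an adapted form to exist. Our first step shows that slow winds produce one.

**LEMMA 3**

Let $u,v\in W$ be non-parallel with $N(u)^2+N(v)^2\le1$. Then $\alpha_u(z_v)=\alpha_v(z_u)$, and their plane carries a unique quadratic form $Q$ adapted to both. This form is positive definite. If $\varphi$ is the $Q$-angle between $u$ and $v$, then the trace of $\tau=s_0s_us_v$ on $V=\mathbb R\times\operatorname{span}(u,v)$ is $4\Delta-1$, where
$$\Delta=\sigma_u\sigma_v\sin^2\varphi\in(0,1].$$

*Proof*

We work in $V$, where $\det\tau=1$. The hypothesis says that $\sigma_u\sigma_v\le1$. Put
$$h=\sqrt{1+\sigma_u},\quad k=\sqrt{1+\sigma_v},\quad\lambda=\alpha_u(z_v),\quad\mu=\alpha_v(z_u).$$
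By symmetry we may assume $0<\lambda\le\mu$. Expanding the products gives
$$\begin{aligned}\operatorname{tr}\tau&=8hk\lambda-4(h^2+k^2+\lambda\mu)+3,\\ \operatorname{tr}\tau^{-1}&=8hk\mu-4(h^2+k^2+\lambda\mu)+3.\end{aligned}$$
Since $\lambda\mu\ge\lambda^2$,
$$\operatorname{tr}\tau\le4\sigma_u\sigma_v-4(\lambda-hk)^2-1\le3.\tag{3}$$

A linear map preserving a closed pointed convex cone with interior points has its spectral radius as an eigenvalue (Birkhoff [3]). This applies to $\tau$ and to $\tau^{-1}$. If the eigenvalues of $\tau$ did not all have modulus 1, there would thus be a positive eigenvalue above 1 and another below 1. The third would be positive too, and the arithmetic–geometric mean inequality would give $\operatorname{tr}\tau>3$, against (3).

So the eigenvalues are $1,e^{\pm i\theta}$ for some $\theta\in[0,\pi]$. Hence $\operatorname{tr}\tau=\operatorname{tr}\tau^{-1}$, that is, $\lambda=\mu$.

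Comparing linear forms on the basis $z_0,z_u,z_v$, we see that $Q$ is adapted to $u$ and $v$ iff
$$Q(u)=N(u)^2,\qquad Q(v)=N(v)^2,\qquad hk(1-Q(u,v))=\lambda.$$
This determines $Q$. The first inequality in (3) is now an equality, and becomes
$$1+\operatorname{tr}\tau=4h^2k^2\bigl(Q(u)Q(v)-Q(u,v)^2\bigr).$$
All the remaining claims follow once we exclude $\theta=\pi$.

If $\theta=\pi$, then $\tau^2=I+M$ with $M^2=0$. As $I+jM$ preserves $K\cap V$ for all $j\in\mathbb Z$, we get $M=0$. Then $s_0s_us_v=s_vs_us_0$, so $s_us_v$ commutes with $s_us_0$. It therefore preserves the range of $s_us_0-I$, which is $\operatorname{span}(z_0,z_u)$. Hence so does $s_v$, contradicting $s_vz_0=2kz_v-z_0$. □

Thus $s_0,s_u,s_v$ act as half-turns about three non-collinear points of a hyperbolic plane. If $\Delta<1$, then $\tau$ is a rotation through $\pm\theta$, where $\Delta=\cos^2(\theta/2)$.

The translations $s_us_0$ and $s_0s_v$ have crossing axes, so they generate a non-elementary group. They have lifts $X,Y\in SL_2(\mathbb R)$ with
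$$(\operatorname{tr}X,\operatorname{tr}Y,\operatorname{tr}XY)=(2h,2k,2\lambda),\qquad\operatorname{tr}(XYX^{-1}Y^{-1})=2-4\Delta.\tag{4}$$
The second formula follows from Fricke's identity: a trace triple $(a,b,c)$ has commutator trace $a^2+b^2+c^2-abc-2$.

**LEMMA 4**

If $W$ spans $\mathbb R^n$ and $N$ is not ellipsoidal, then $W$ is discrete.

*Proof*

Suppose $u,v\in W$ are non-parallel and $4\sigma_u(1+\sigma_v)<1$. Lemma 3 applies, and by (4)
$$|\operatorname{tr}^2X-4|+|\operatorname{tr}(XYX^{-1}Y^{-1})-2|=4\sigma_u+4\Delta<1.$$
Jørgensen's inequality [6] says that the left side is at least 1 for a non-elementary discrete group. So our group is not discrete. Being non-elementary, it is dense in $PSL_2(\mathbb R)$. By lemma 2(a), $N$ is ellipsoidal on $\operatorname{span}(u,v)$. Moreover the orbit of $0$ is dense in the open unit disc of this plane, so the whole disc lies in $W$.

Now suppose that $W$ has a non-isolated point. After recentring, this point is $0$. Pairing a very slow wind with one of two fixed non-parallel winds shows that $W$ contains a disc about $0$. Every nonzero $v\in W$ can then be paired with a very slow non-parallel wind, so the open diameter through $v$ lies in $W$.

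For any non-parallel $v,v'\in W$ we may therefore use the pair $(\varepsilon v,v')$. It follows that the lines spanned by elements of $W$ fill a subspace, necessarily $\mathbb R^n$, and that $N$ is ellipsoidal on every plane. By the parallelogram law $N$ is ellipsoidal, a contradiction. □

**THEOREM 5**

If $u$ and $v$ are non-parallel skewing winds with
$$N(u)^2+N(v)^2\le1,$$
then $N$ is ellipsoidal on the plane they span.

*Proof*

Restrict $N$ to this plane and suppose that it is not ellipsoidal. Take $Q$ from lemma 3 and $S=\{\pm u,\pm v\}$. By lemmas 4 and 2(b), both $W$ and $\Gamma$ are discrete.

If $\Delta=1$, then $u$ and $v$ are orthogonal and $Q(u)+Q(v)=1$. So $D$ is a rectangle inscribed in the unit circle, and lemma 2(c) gives a contradiction.

If $\Delta<1$, then $\tau$ fixes a point $p$ of the hyperbolic plane. The triangle with vertices $p$, $s_vp$, $s_us_vp$ has side midpoints $v,u,0$, so it is non-degenerate. Its images under $\Gamma$ form a locally finite family, and each side of each image has another image on its far side. Their union is therefore closed, and open away from a discrete set of vertices, so it is the whole plane. Thus $\Gamma$ is cocompact, and lemma 2(a) gives a contradiction. □

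Note that the hypothesis can be written $\sinh\operatorname{dist}(0,u)\,\sinh\operatorname{dist}(0,v)\le1$. This is the threshold of the classical collar inequality for Fuchsian groups (see [2]), here obtained without assuming a hyperbolic metric.

## 4. A speed threshold in higher dimensions

For $n\ge3$ define
$$m_3=7,\quad m_4=6,\quad m_n=5\ \ (n\ge5),\qquad c_n^2=\frac{\cos(2\pi/m_n)}{1+\cos(2\pi/m_n)}.$$
Then $N(v)<c_n$ iff $\sigma_v<\cos(2\pi/m_n)$. We will derive a contradiction from the following assumption.

(H) $N$ is not ellipsoidal, and $S=\{v\in W\mid0<N(v)<c_n\}$ spans $\mathbb R^n$.

Under (H), $W$ is discrete by lemma 4, so $S$ is finite. Since $c_n^2<1/2$, lemma 3 and (1) give $\alpha_u(z_v)=\alpha_v(z_u)$ for all $u,v\in S\cup\{0\}$.

Choose a basis $u_1,\dots,u_n$ in $S$, put $u_0=0$, and define a symmetric bilinear form by $[z_{u_i},z_{u_j}]=\alpha_{u_i}(z_{u_j})$. Since $[z_0,\cdot\,]=\alpha_0$, it is associated with a quadratic form $Q$ on $\mathbb R^n$. For $v\in S$ we have $\alpha_v(z_{u_i})=\alpha_{u_i}(z_v)=[z_v,z_{u_i}]$, so $Q$ is adapted to all of $S$. It is positive definite on the span of any two elements of $S$, but we do not yet know that it is so on $\mathbb R^n$.

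For non-parallel $u,v\in S$ we have $\mathbb R^{n+1}=V\oplus V^\perp$, with $V$ as in lemma 3, and $s_0,s_u,s_v$ all act as $-I$ on $V^\perp$. Let $\rho_{uv}$ be the linear map of $\mathbb R^n$ that equals $I$ on $\operatorname{span}(u,v)$ and $-I$ on its $Q$-orthogonal complement.

Call two trace triples *equivalent* if they are related by permutations and moves $(a,b,c)\mapsto(a,b,ab-c)$. This is the effect of Nielsen transformations on a generating pair. We use the following result of Rosenberger [13, theorem 3], also stated in [8, theorem 5.1].

*Let $X,Y\in SL_2(\mathbb R)$ have a positive trace triple and commutator trace $-2\cos\theta$ with $0<\theta<\pi$. If they generate a discrete group, then one of the following holds, with $r$ an integer:*

- *$\theta=\pi/r$ with $r\ge2$, or $\theta=2\pi/r$ with $r\ge3$ odd;*
- *$\theta=6\pi/r$ with $r\ge7$ prime to 6, or $\theta=3\pi/r$ with $r\ge4$ prime to 3, and in either case the triple is equivalent to some $(x,x,x)$ with $x>2$;*
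- *$\theta=4\pi/r$ with $r\ge5$ odd, and the triple is equivalent to some $(x,x,x^2/2)$ with $x>2$;*
- *$\theta=4\pi/7$.*

**LEMMA 6**

Assume (H). Every non-parallel pair $u,v\in S$, with angle $\varphi$, is of one of four types:

I. $\sigma_u=\sigma_v=x^2/4-1=0.262\ldots$ and $|\cos\varphi|=x/(x+2)$, where $x=1+2\cos(2\pi/7)$.

II. $\sigma_u=\sigma_v=\cos(2\pi/5)=0.309\ldots$ and $\varphi=\pi/2$.

III. $\sigma_u=\sigma_v=x^2/4-1=0.457\ldots$ and $|\cos\varphi|=x/(x+2)$, where $x=1+\sqrt2$.

IV. $\sigma_u\sigma_v\sin^2\varphi=1/4$, and $\sigma_u,\sigma_v>0.4$.

The rotation angles $\theta$ are respectively $6\pi/7$, $4\pi/5$, $3\pi/4$ and $2\pi/3$. In types I and IV the map $\rho_{uv}$ is an isometry of $N$, and hence permutes $S$.

*Proof*

The group generated by $X$ and $Y$ is discrete, since otherwise it would be dense and $W$ would not be discrete. From $\cos^2(\theta/2)=\Delta<\cos^2(2\pi/7)$ we get $\theta>4\pi/7$. This leaves
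$$\theta\in\{2\pi/3,\ 6\pi/7,\ 3\pi/4,\ 3\pi/5,\ 4\pi/5\}.$$
The first value gives type IV, because $1/(4\cos(2\pi/7))>0.4$.

For the next three values, Fricke's identity for $(x,x,x)$ reads $x^3-3x^2+2=2\cos\theta$. Its only root above 2 is $x=1+2\cos(\theta/3)$. For the last value, the identity for $(x,x,x^2/2)$ gives $x^2/4-1=\cos(2\pi/5)$.

If $a,b>2$ and $c\le\max(a,b)$, then $ab-c>\max(a,b)$. So, once a move has created a strictly largest entry, every further move either undoes the previous one or creates a still larger entry. From $(x,x,x)$ the first new entry is $x^2-x>2.8$. From $(x,x,x^2/2)$ the move on the last entry changes nothing, and the other moves create an entry above $x^2/2>2.6$.

However, $2h$ and $2k$ are less than $2\sqrt{1+\cos(2\pi/7)}<2.55$. Both must therefore equal $x$. This excludes $\theta=3\pi/5$, where $x>2.6$. The third entry $2\lambda$ is $x$ or $x^2-x$ when $\theta$ is $6\pi/7$ or $3\pi/4$, and $x^2/2$ when $\theta=4\pi/5$. The relation $\lambda=hk-\sqrt{\sigma_u\sigma_v}\cos\varphi$ now yields types I, III and II.

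In types I and IV, the restriction of $\tau$ to $V$ has odd order, 7 or 3. That power of $\tau$ is the map $(t,y)\mapsto(t,\rho_{uv}y)$, which consequently preserves $K$. □

**LEMMA 7**

Assume (H) with $n=3$ or $n=4$. Then $S$ contains no basis all of whose pairs are of type III.

*Proof*

Let $u_1,\dots,u_n$ be such a basis, with signs chosen so that $Q(u_1,u_j)>0$ for all $j$. Write $z_j$ for $z_{u_j}$, and let $x=1+\sqrt2$, so that $x(x-2)=1$. Then $2[z_0,z_j]=x$ for $j\ge1$. For distinct $i,j\ge1$, the number $2[z_i,z_j]$ is $x$ if $Q(u_i,u_j)>0$, and $x^2-x=x+1$ otherwise.

We first exclude the second possibility. Suppose that it occurs, say for $u_2,u_3$. In the hyperbolic plane of $V=\operatorname{span}(z_0,z_1,z_2)$, the points $0,u_1,u_2$ are the side midpoints of an equilateral triangle $T$ with angles $\pi/4$. Indeed, the half-side $\ell$ of such a triangle has $\sinh^2\ell=1/\sqrt2$, so the distance between two midpoints has hyperbolic cosine $\cosh^2\ell-\sinh^2\ell\cos(\pi/4)=x/2$.

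The product $\tau$ of the three half-turns is a rotation through $\pm3\pi/4$ about a vertex $p$ of $T$. Hence $\tau^3$ rotates $T$ about $p$ onto an adjacent triangle. The half-turn about the midpoint of the common side returns this triangle to $T$ and moves $p$. So a product of ten half-turns is a non-trivial rotation of $T$, and it is the identity on $V^\perp$. This product or its inverse is an automorphism $R$ of $K$ with $z_0\mapsto z_1\mapsto z_2\mapsto z_0$.

The values of $2[\cdot,\cdot]$ against $z_0,z_1,z_2$ are $(x,x,x+1)$ for $z_3$, and $(x+1,x,x)$ for $Rz_3$. As $z_3-Rz_3\in V$, it follows that $z_3-Rz_3=x(z_0-z_2)$, whence $2[z_3,Rz_3]=2+x$. The vector
$$z'=s_{u_1}Rz_3=xz_1-Rz_3$$
spans a centre with form $[z',\cdot\,]$. But $2[z_3,z']=x^2-x-2=\sqrt2<2$, contradicting (2).

Thus all cosines between distinct $u_i$ equal $x/(x+2)$. So $Q$ is positive definite, and $z_0,\dots,z_n$ are the vertices of a regular hyperbolic simplex. Its symmetry group $\Sigma$ normalizes the group $\Gamma$ generated by the point reflections at the vertices. The group $\Gamma\Sigma$ contains the hyperplane reflections with normals
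$$z_0-z_1,\ \dots,\ z_{n-1}-z_n,\qquad s_0(z_0-z_n)=z_n-\sqrt2\,z_0.$$

For the form $-2x[\cdot,\cdot]$ these $n+1$ vectors have square 2. Consecutive ones have product $-1$, the last and the first have product $-\sqrt2$, and all other products vanish. The Coxeter diagram is thus a cycle with one edge labelled 4. For $n=3,4$, deleting any node leaves a finite type $A_n$, $B_n$ or $F_4$, and the diagram is that of one of Lannér's compact simplices (see [14]). Hence $\Gamma\Sigma$ is full, and so is its finite index subgroup $\Gamma$. Lemma 2(a) now contradicts (H). □

**THEOREM 8**

Let $n\ge3$. If a norm on $\mathbb R^n$ has $n$ linearly independent skewing winds, all of speed less than $c_n$, then it is ellipsoidal.

*Proof*

Otherwise (H) holds. We eliminate the types of lemma 6 in turn.

*Type I.* Let $u,v$ be of type I and take $w\in S$ outside their plane. The value of $\sigma_u=\sigma_v$ forces the other two pairs to be of type I as well. Choose $Q$-unit vectors $\hat u,\hat v,\hat w$ on the three lines, with signs such that their three mutual products have a common value $q=\pm x/(x+2)$.

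The map $\rho_{uv}\rho_{uw}$ permutes the finite spanning set $S$, so it has finite order. It preserves the plane spanned by $v'=\hat v-q\hat u$ and $w'=\hat w-q\hat u$. There its two factors are the $Q$-reflections fixing $v'$ and $w'$. Its trace on this plane is therefore
$$\frac{4Q(v',w')^2}{Q(v')Q(w')}-2=4\Bigl(\frac q{1+q}\Bigr)^2-2.$$
This is a sum of two roots of unity, so every real algebraic conjugate of $q/(1+q)$ has modulus at most 1.

For negative $q$ we have $q/(1+q)=-x/2<-1$. For positive $q$ we have $q/(1+q)=x/(2x+2)$, and replacing $x$ by its conjugate $1+2\cos(6\pi/7)=-0.801\ldots$ gives a number below $-2$. So type I does not occur. For $n\ge5$ the bound $\sigma_v<\cos(2\pi/5)$ excludes all other types, and the proof is complete.

*Type II.* Now $n\le4$. If some pair is of type II, then so are all pairs of any basis in $S$ containing it. This basis is orthogonal, so $Q$ is positive definite. The polytope $D$ lies in a cube of squared circumradius $n(\sqrt5-2)<1$, and lemma 2(c) contradicts (H).

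For $n=4$ the bound $\sigma_v<1/2$ excludes type IV, and lemma 7 completes the proof.

From here on $n=3$. By lemma 7 some pair $u,v$ is of type IV. For $w\in S$ outside their plane, the nonzero vector $w-\rho_{uv}w$ is $Q$-orthogonal to that plane. It lies in the span of two elements of $S$, so $Q$ is positive on it. Hence $Q$ is positive definite, and we use it to measure lengths and angles.

*Type III.* Let $S'$ consist of the elements of $S$ with the speed of type III. Their $\sigma$-value is below $1/2$, so all non-parallel pairs in $S'$ are of type III. If there is such a pair $u,v$, then by lemma 7 the set $S'$ spans exactly their plane $\Pi$.

Take $w\in S\setminus\Pi$. The pair $u,w$ is of type IV. The map $\rho_{uw}$ preserves $S'$, fixes $u$ and moves $v$, so it acts on $\Pi$ as the reflection in the line of $u$. Put $q=(1+\sqrt2)/(3+\sqrt2)=0.546\ldots$. The absolute cosine between $v$ and $\rho_{uw}v\in S'$ is $|2q^2-1|=0.401\ldots$. This is neither $q$ nor 1, so type III does not occur.

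*Type IV.* All pairs are now of type IV, which has three consequences. Distinct lines spanned by elements of $S$ meet at angles above $\pi/4$, since $\sin\varphi>1/(2\cos(2\pi/7))>0.8$. The lines spanned by elements of a given speed are equiangular. Finally, the $\rho_{uv}$ generate a finite reflection group $G$ of rank 3, and each element of $S$ lies on at least two of its mirrors.

If $S$ contains three mutually orthogonal winds, their $\sigma$-values have pairwise products $1/4$, so each wind has squared speed $1/3$. Then $D$ lies in a cube inscribed in the unit sphere, and lemma 2(c) contradicts (H). We may therefore assume that there is no such triple. There are three possibilities for $G$.

(i) *$G$ is reducible.* Its mirrors are a horizontal plane and some planes through the vertical axis. So $S$ spans the vertical axis and at least two horizontal lines. The set of these horizontal lines is invariant under reflection in each of them, so they are equally spaced. Two lines would give an orthogonal triple, and four or more would violate the angle bound. With three lines, $D$ lies in a regular hexagonal prism of squared circumradius $(4/3+1)c_3^2<0.9$. Lemma 2(c) contradicts (H).

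(ii) *$G$ is icosahedral.* The lines on which mirrors meet form orbits of sizes 6, 10 and 15, and only the first is equiangular. So $D$ lies in a regular dodecahedron of inradius $c_3$. Its circumradius is below $1.26\,c_3<1$, and lemma 2(c) applies again.

(iii) *$G$ is tetrahedral or octahedral.* In suitable orthonormal coordinates, $G$ and $-I$ generate all signed permutations. The coordinate axes have been excluded, and the six face diagonals of the cube are not equiangular. So $S$ contains a multiple $w$ of $(1,1,1)$, together with its images on the other body diagonals. These meet with $\sin\varphi=2\sqrt2/3$, whence $\sigma_w=3/(4\sqrt2)$.

Regard the coordinate vectors $e_1,e_2$ as elements of $\{0\}\times\mathbb R^3$. The hyperplane reflections with normals $s_we_1$ and $e_2$ both preserve $K$, and
$$[s_we_1,e_2]=2[z_w,e_1][z_w,e_2]=\tfrac23\sigma_w=\frac1{2\sqrt2}.$$
Their mirrors thus meet at an angle $\beta$ with $2\cos\beta=1/\sqrt2$. This is not an algebraic integer, so $\beta/\pi$ is irrational. The product of the two reflections is then a rotation of infinite order, contradicting lemma 2(b). □

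## 5. Non-ellipsoidal norms at the threshold

We now show that theorems 5 and 8 cannot be improved, even within the smooth norms for which the optimality conditions of [11] are stated. We use the familiar device of denting a ball equivariantly, away from the limit set of a discrete group.

Let $E$ be the closed Euclidean unit ball, whose interior is the Klein model. Let $P\subset\mathbb R^n$ be a polytope whose walls, where they meet in hyperbolic space, do so at angles of the form $\pi/m$ with $m$ an integer. By Poincaré's theorem (see [14]), the hyperbolic reflections in these walls generate a discrete group $G$ with fundamental domain $P\cap\operatorname{int}E$.

**LEMMA 9**

Suppose that the interior of $P$ meets the unit sphere, and that $G$ contains the point reflections at $0$ and at $a_1e_1,\dots,a_ne_n$, where $0<a_i<1$. Then there is a smooth, strictly convex, non-ellipsoidal norm for which each $a_ie_i$ is a skewing wind of speed $a_i$.

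*Proof*

Choose a unit vector $\xi$ and an open ball $U\subset\operatorname{int}P$ around it. The sets $U_g=g(U\cap E)$, $g\in G$, are relatively open in $E$ and pairwise disjoint.

Take a $C^\infty$ function $\psi\ge0$ with compact support in $U$ and $\psi(\xi)>0$. For small $\varepsilon>0$ the function $\|y\|^2+\varepsilon\psi(y)$ has positive definite Hessian, so
$$E_1=\{y\mid\|y\|^2+\varepsilon\psi(y)\le1\}$$
is a smooth, strictly convex body in $E$. Its projective images $gE_1$ have the same properties. Put
$$B=\bigcap_{g\in G}gE_1.$$
This set is convex and $G$-invariant, hence symmetric. It agrees with $gE_1$ on $U_g$, and with $E$ outside all the $U_g$.

The origin has a non-trivial stabilizer, so its orbit avoids the $U_g$ and lies in $B$. The orbit accumulates at each $\pm e_i$. Therefore $B$ is the unit ball of a norm $N$ with $N(e_i)=1$. Its cone is $G$-invariant, so $a_ie_i\in W$ by lemma 1. The boundary of $B$ contains an open piece of the unit sphere but not $\xi$, so $B$ is not an ellipsoid.

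Near a boundary point in some $U_g$, the body $B$ coincides with $gE_1$ and is smooth and strictly convex. Any other boundary point $\eta$ lies on the unit sphere, because the images of $P$ are locally finite in $\operatorname{int}E$. In particular $\eta$ is an extreme point.

Suppose that $B$ had a supporting hyperplane at $\eta$ other than the tangent hyperplane of the sphere. It would cut off an open spherical cap, disjoint from $B$, with $\eta$ in its closure. Being connected, this cap lies in a single $U_g$, and hence in the compact set $g(\operatorname{supp}\psi\cap E)$. Then $\eta\in U_g$, a contradiction. So $B$ is smooth and strictly convex everywhere. □

**THEOREM 10**

(a) For all $a,b\in(0,1)$ with $a^2+b^2>1$, some smooth, strictly convex, non-ellipsoidal norm on $\mathbb R^2$ has non-parallel skewing winds of speeds $a$ and $b$.

(b) For every $n\ge3$, some smooth, strictly convex, non-ellipsoidal norm on $\mathbb R^n$ has $n$ linearly independent skewing winds of speed exactly $c_n$.

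*Proof*

(a) Take $P=[0,a]\times[0,b]$. The corner $(a,b)$ lies outside $E$, so the interior of $P$ meets the circle. The other three corners are hyperbolic right angles. Hence $G$ contains the point reflections at $0$, $ae_1$ and $be_2$, and lemma 9 applies.

(b) Write $c=c_n$ and take
$$P=\{y\mid c\ge y_1\ge y_2\ge\dots\ge y_n\ge0\}.$$
The walls through the origin bound a chamber of the group of signed permutations. The wall $y_1=c$ is hyperbolically orthogonal to all of them except $y_1=y_2$. It meets that wall at the angle with cosine
$$\frac1{\sqrt{2(1-c^2)}}=\sqrt{\frac{1+\cos(2\pi/m_n)}2}=\cos\frac\pi{m_n}.$$
So Poincaré's theorem applies.

The group $G$ contains the reflections in the mutually orthogonal hyperplanes $y_1=c$, $y_2=0,\dots,y_n=0$. Their product is the point reflection at $ce_1$. Since $G$ contains all signed permutations, it also contains the point reflections at $0$ and at every $ce_i$.

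Finally, $3c_3^2>1.15$, $4c_4^2=4/3$, and $nc_n^2>1.18$ for $n\ge5$. So the vertex $(c,\dots,c)$ lies outside $E$, the interior of $P$ meets the sphere, and lemma 9 applies. □

Note that the Hilbert distance in $B$ from $0$ to $v$ is $\operatorname{artanh}N(v)$. By recentring, theorems 8 and 10 therefore give a sharp characterization of ellipsoids among all convex bodies in $\mathbb R^n$, $n\ge3$. A body with affinely independent projective centres $p_0,\dots,p_n$, each at Hilbert distance less than $\operatorname{artanh}c_n$ from $p_0$, is an ellipsoid, and this fails if equality is allowed.
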